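# Superlinear convergence of the Newton/log-barrier method without strict complementarity, and three-step quadratic convergence with it

Claude

*Autonomous unpublished manuscript*

**Abstract.** A primal barrier method that moves only along Newton directions of the log-barrier function is known to converge superlinearly when the objective is linear, the active constraint gradients are independent, and strict complementarity and second-order sufficiency hold. We remove the first three hypotheses simultaneously. Under the Mangasarian–Fromovitz constraint qualification and a strong second-order condition, explicit step lengths and barrier parameters give local convergence of any order $\sigma\in(1,3/2)$, with a fixed number of Newton steps per outer iteration. Some of the step lengths are large, and an example shows that no fixed bound on them is compatible with such a result. When the objective is linear and strict complementarity holds, a second choice of step lengths gives order $3/2$ in two Newton steps and order $2$ in three, still without independence of the gradients. The earlier orders for two and three steps were below $4/3$ and $8/5$.

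## 1. Introduction

Our subject is the problem

$$\min f(x)\quad\text{subject to}\quad c(x)\ge 0, \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ have Lipschitz continuous second derivatives. Its log-barrier function and the associated Newton direction are

$$P(x;\mu)=f(x)-\mu\sum_{i=1}^m\log c_i(x),\qquad s(x;\mu)=-P_{xx}(x;\mu)^{-1}P_x(x;\mu). \tag{2}$$

We study methods in which every move has the form

$$x\leftarrow x+\alpha\, s(x;\nu),\qquad \alpha>0,\quad \nu>0. \tag{3}$$

Such a method stores no multipliers and makes no use of earlier iterates.

Wright [18] analyzed methods of this kind near a solution $x^*$ satisfying linear independence of the active gradients, strict complementarity, and second-order sufficiency. He showed that unit Newton steps converge quadratically to the minimizer $x(\mu)$ of $P(\cdot;\mu)$ from a ball of radius $O(\mu^\sigma)$, $\sigma>1$. For linear $f$, he deduced that his Algorithm NLB, with a suitable first step length, converges superlinearly. The reduction $\mu_{k+1}\approx\mu_k^\sigma$ costs a bounded number of steps if $\sigma<2$, and two steps if $\sigma<4/3$. We improve both the hypotheses and the rate of this superlinear convergence result.

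Section 2 reviews related work. Section 3 states our standing assumptions, which are the Mangasarian–Fromovitz constraint qualification (MFCQ) and a strong second-order condition. Both are implied by the hypotheses of [18]. In Sect. 4 we rescale the variables and obtain the estimates for unit steps that are needed later.

In Sect. 5 we prove that a method of the form (3) converges locally with any order $\sigma\in(1,3/2)$ under these assumptions alone (Theorem 2). The objective may be nonlinear, the active gradients may be dependent, and strict complementarity may fail.

In Sect. 6 we show that this requires a departure from Algorithm NLB. On a convex problem in two variables, that algorithm converges at best linearly, whatever its line search. So does every method (3) with step lengths at most 1 (Theorem 3).

In Sect. 7 we add the assumptions of a linear objective and strict complementarity. Two steps then give order $3/2$, three steps give order $2$, and a bounded number of steps gives any order below $3$ (Theorem 4).

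Throughout, $\|\cdot\|$ is the Euclidean norm. The symbols $O$, $\Omega$, and $\Theta$ refer to the limit in which the barrier parameter tends to zero. Their constants depend only on the problem and on quantities declared fixed.

## 2. Motivation

Acceleration of barrier methods by extrapolation goes back to Fiacco and McCormick [4]. Benchakroun, Dussault, and Mansouri [1] obtained two-step convergence of any order below $4/3$ from one extrapolation and one Newton correction. Wright and Jarre [19] and Wright [18] showed that, for linear $f$, the extrapolation is a shortened Newton step.

Dussault and Elafia [3] optimized the number of corrections in this scheme. Their best choice has three steps and order below $8/5$, or about $1.1696$ per step. This is the best order we know of for methods of the form (3) on general nonlinear programs. Theorem 4 gives $2^{1/3}\approx1.2599$ per step under weaker hypotheses. Higher orders are available outside the class (3), from primal-dual steps (Gould et al. [5]) or from higher derivatives of the trajectory (Dussault [2], Heeman and Forsgren [6]).

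The idea behind Theorem 4 comes from linear programming. Tsuchiya and Monteiro [16] used an affine-scaling step of half the maximal length as a corrector, and Saigal [13] obtained two-step order $3/2$ and three-step quadratic convergence in this way. Curved constraints add an error that would spoil these orders. Our contribution is a pair of barrier step lengths for which this error cancels between two successive steps.

Wright and Orban [20] studied the minimizers $x(\mu)$ under MFCQ, with and without strict complementarity. In the latter case their distance to $x^*$ is of order $\sqrt\mu$. Monteiro and Wright [10] showed that the usual first-order interior-point methods then fail to converge superlinearly, already for linear complementarity problems.

The established remedy is to expand the trajectory in a fractional power of $\mu$. See Jittorntrum and Osborne [8] for barrier methods, Sturm [15] and Stoer, Wechs, and Mizuno [14] for complementarity problems, and Mohammad-Nezhad, Sampourmahani, and Terlaky [9] for semidefinite programs. For bound constraints, Heinkenschloss, Ulbrich, and Ulbrich [7] instead modify the Newton system and project the step. All of these use operations other than (3).

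We borrow the expansion in $\sqrt\mu$. The new point in Sect. 5 is that two steps of the form (3) can carry out a second-order extrapolation in $\sqrt\mu$. Over-relaxation of alternate Newton steps is also used, in a different way, for singular equations; see Oberlin and Wright [12].

## 3. Assumptions

Let $x^*$ be a KKT point of (1) at which at least one constraint is active. Write $g=\nabla f(x^*)$, $a_i=\nabla c_i(x^*)$, and $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$. The multiplier set is

$$\mathcal S=\Big\{\lambda\ge0:\ g=\sum_i\lambda_ia_i,\ \ \lambda^Tc(x^*)=0\Big\}.$$

Let $\mathcal B$ be the set of indices $i$ such that $\lambda_i>0$ for some $\lambda\in\mathcal S$, and let $\mathcal W$ contain the remaining active indices. *Strict complementarity* means that $\mathcal W=\emptyset$. By convexity of $\mathcal S$, the set $\mathcal S_+$ of multipliers with $\lambda_i>0$ for all $i\in\mathcal B$ is nonempty. Put

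$$\mathcal R=\operatorname{span}\{a_i: i\in\mathcal B\},\qquad \mathcal N=\mathcal R^\perp,$$

and let $\Pi$ be the orthogonal projector onto $\mathcal R$. Note that $g\in\mathcal R$.

The following two assumptions are in force throughout.

**(A1)** There is a vector $d$ with $a_i^Td>0$ for all $i\in\mathcal B\cup\mathcal W$.

**(A2)** For every $\lambda\in\mathcal S_+$ and every nonzero $d\in\mathcal N$, we have $d^T\mathcal L_{xx}(x^*,\lambda)d\ge0$. The inequality is strict if $a_i^Td\ge0$ for all $i\in\mathcal W$.

Assumption (A1) is MFCQ. Assumption (A2) follows from the usual strong second-order sufficient condition, imposed at every multiplier. If the problem is convex, or if $\mathcal W=\emptyset$, it is just the ordinary second-order sufficient condition at the multipliers in $\mathcal S_+$.

For $\xi\in\mathbb R^n$ we always write $y=\Pi\xi$ and $z=\xi-y$. Define

$$F_0(\xi)=g^Ty+\tfrac12z^T\nabla^2f(x^*)z,\qquad
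u_i(\xi)=\begin{cases}a_i^Ty+\tfrac12z^T\nabla^2c_i(x^*)z,&i\in\mathcal B,\\ a_i^Tz,&i\in\mathcal W.\end{cases}$$

On the set $\mathcal D$ where all the $u_i$ are positive, let $b_0=-\sum_{i\in\mathcal B\cup\mathcal W}\log u_i$. We shall see that $F_0+b_0$ is the limit of the rescaled barrier function.

**Lemma 1.** *The function $F_0+b_0$ has a unique minimizer $\bar\xi=\bar y+\bar z$ on $\mathcal D$, and its Hessian there is positive definite. The vector $\bar\lambda$ with $\bar\lambda_i=1/u_i(\bar\xi)$ for $i\in\mathcal B$, and $\bar\lambda_i=0$ otherwise, belongs to $\mathcal S_+$. Moreover, $\bar z=0$ if and only if $\mathcal W=\emptyset$, and in that case $\bar y\neq0$.*

*Proof.* Some $z\in\mathcal N$ has $a_i^Tz>0$ for all $i\in\mathcal W$. Otherwise, by Gordan's theorem, a nontrivial nonnegative combination of these $a_i$ would lie in $\mathcal R$. We could then perturb an element of $\mathcal S_+$ to a multiplier with a positive component in $\mathcal W$, which is impossible. Adding to this $z$ a large multiple of $\Pi d$, with $d$ from (A1), gives a point of $\mathcal D$.

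For any $\lambda\in\mathcal S_+$ we have

$$F_0+b_0=\sum_{i\in\mathcal B}(\lambda_iu_i-\log u_i)+\psi(z),\qquad
\psi(z)=\tfrac12z^T\mathcal L_{xx}(x^*,\lambda)z-\sum_{i\in\mathcal W}\log a_i^Tz. \tag{4}$$

By (A2), the quadratic term in $\psi$ is at least a positive multiple of $\|z\|^2$ on $\mathcal D$. On a sublevel set of (4), therefore, $z$ is bounded and each $u_i$ is bounded above and away from zero. The $a_i$, $i\in\mathcal B$, span $\mathcal R$, so $y$ is bounded too. Hence the sublevel sets are compact and a minimizer $\bar\xi$ exists.

Stationarity in $y$ says that $\bar\lambda\in\mathcal S_+$. Take $\lambda=\bar\lambda$ in (4). The first sum is then minimized at $\bar\xi$, where its gradient vanishes and its Hessian is $\sum_{i\in\mathcal B}\bar\lambda_i^2\nabla u_i\nabla u_i^T$. It follows that $\nabla\psi(\bar z)=0$.

The Hessian of $\psi$ is positive definite on $\mathcal N$, by (A2). A null vector of the full Hessian must therefore lie in $\mathcal R$ and be orthogonal to every $a_i$, $i\in\mathcal B$, so it is zero. Any other minimizer has the same $z$ and the same $u_i$, and so equals $\bar\xi$.

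If $\mathcal W=\emptyset$, then $\psi$ is a positive definite quadratic form and $\bar z=0$. The remaining claims follow from $u_i(\bar\xi)>0$. ∎

## 4. Newton's method with unit steps in scaled variables

For $\mu>0$, set $t=\sqrt\mu$ and

$$T_\mu\xi=\mu y+\sqrt\mu\,z,\qquad \|v\|_\mu=\|T_\mu^{-1}v\|.$$

Note that $T_\mu T_\rho=T_{\mu\rho}$. Let $F_\mu(\xi)=[f(x^*+T_\mu\xi)-f(x^*)]/\mu$. Define $u_{i,\mu}(\xi)$ to be $c_i(x^*+T_\mu\xi)$ divided by $\mu$ if $i\in\mathcal B$, by $\sqrt\mu$ if $i\in\mathcal W$, and by $c_i(x^*)$ if $i$ is inactive. Put $b_\mu=-\sum_{i=1}^m\log u_{i,\mu}$ and, for $\mu\ge0$,

$$\Phi_\mu(\xi,\theta)=F_\mu(\xi)+\theta\,b_\mu(\xi).$$

For $\mu>0$, the functions $P(x^*+T_\mu\xi;\theta\mu)$ and $\mu\Phi_\mu(\xi,\theta)$ differ by a term independent of $\xi$. By affine invariance of Newton's method,

$$s(x^*+T_\mu\xi;\theta\mu)=T_\mu\,n_\mu(\xi,\theta),\qquad n_\mu=-(\nabla^2\Phi_\mu)^{-1}\nabla\Phi_\mu, \tag{5}$$

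where derivatives are taken in $\xi$.

By Lemma 1, we can fix a closed ball $U\subset\mathcal D$ centered at $\bar\xi$, and a closed interval $I$ centered at $1$, such that $\nabla^2\Phi_0$ is positive definite on $U\times I$. Since $\Phi_0(T_\theta\xi,\theta)=\theta\Phi_0(\xi,1)+\text{const}$, the point

$$\xi_0(\theta)=\theta\bar y+\sqrt\theta\,\bar z$$

is stationary for $\Phi_0(\cdot,\theta)$. We shrink $I$ so that $\xi_0(I)$ lies in the interior of $U$.

For a function $\phi$ on $U$, let $|\phi|_U$ be the sum of the suprema of $|\phi|$, $\|\nabla\phi\|$, and $\|\nabla^2\phi\|$, plus the Lipschitz constant of $\nabla^2\phi$. For $h=f$ or $h=c_i$, write $h(x^*+d)$ as its quadratic Taylor polynomial plus a remainder $E(d)$. Then $\nabla^2E$ is Lipschitz, and $\|\nabla^jE(d)\|=O(\|d\|^{3-j})$ for $j=0,1,2$. Since $T_\mu\xi=t(z+ty)$, we obtain

$$\big|\,t^{-2}E(T_\mu\,\cdot)\,\big|_U=O(t).$$

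We also have $g^Tz=0$ and $a_i^Tz=0$ for $i\in\mathcal B$. Hence $|F_\mu-F_0|_U=O(t)$ and $|u_{i,\mu}-u_i|_U=O(t)$ for all $i$, where $u_i\equiv1$ for inactive $i$. The $u_i$ are smooth and positive on $U$, so the chain rule gives

$$|F_\mu-F_0|_U+|b_\mu-b_0|_U=O(t). \tag{6}$$

For small $\mu$, it follows that $x^*+T_\mu U$ is strictly feasible. It also follows that $\nabla^2\Phi_\mu$ is uniformly positive definite and uniformly Lipschitz on $U\times I$.

**Lemma 2.** *For small $\mu$ and $\theta\in I$, the function $\Phi_\mu(\cdot,\theta)$ has a unique stationary point $\xi_\mu(\theta)$ in $U$. It is continuously differentiable in $\theta$, and*

$$\xi_\mu(1)=\bar\xi+O(t),\qquad \xi_\mu'(1)=\bar y+\tfrac12\bar z+O(t). \tag{7}$$

*For $h\ge0$ with $1-h\in I$,*

$$\xi_\mu(1-h)=\xi_\mu(1)-h\,\xi_\mu'(1)-\tfrac18h^2\bar z+O(h^3+th^2). \tag{8}$$

*Finally, there is a constant $C$ such that, for all $(\xi,\theta)\in U\times I$,*

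$$\|\xi+n_\mu(\xi,\theta)-\xi_\mu(\theta)\|\le C\|\xi-\xi_\mu(\theta)\|^2. \tag{9}$$

*Proof.* By (6), $\nabla\Phi_\mu(\xi_0(\theta),\theta)=O(t)$. Uniform strong convexity then gives a unique stationary point $\xi_\mu(\theta)=\xi_0(\theta)+O(t)$. The bound (9) is the standard Newton estimate for a function whose Hessian is Lipschitz and has a bounded inverse.

By the implicit function theorem, $\xi_\mu'(\theta)=V_\mu(\xi_\mu(\theta),\theta)$, where $V_\mu=-(\nabla^2\Phi_\mu)^{-1}\nabla b_\mu$. The map $V_0$ is smooth. By (6) and the identity $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$, both the supremum and the Lipschitz constant of $V_\mu-V_0$ on $U\times I$ are $O(t)$. Now write

$$\xi_\mu'-\xi_0'=(V_\mu-V_0)(\xi_\mu,\theta)+\big[V_0(\xi_\mu,\theta)-V_0(\xi_0,\theta)\big].$$

Both terms are $O(t)$, which proves (7). As a function of $\theta$, the first term has Lipschitz constant $O(t)$. The second has derivative $O(t)$, because $\xi_\mu-\xi_0$ and $\xi_\mu'-\xi_0'$ are $O(t)$.

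Thus $\xi_\mu-\xi_0$ differs from its linearization at $\theta=1$ by $O(th^2)$. Adding the expansion $\xi_0(1-h)=\bar\xi-h\xi_0'(1)-h^2\bar z/8+O(h^3)$ gives (8). ∎

We define $x(\mu)=x^*+T_\mu\xi_\mu(1)$, which is a strict local minimizer of $P(\cdot;\mu)$. Since $\mu/c_i(x(\mu))\to\bar\lambda_i$ for all $i$, this is the classical barrier trajectory when the hypotheses of [18] hold. By (7) and Lemma 1,

$$\|x(\mu)-x^*\|=\begin{cases}\Theta(\sqrt\mu),&\mathcal W\ne\emptyset,\\ \Theta(\mu),&\mathcal W=\emptyset.\end{cases} \tag{10}$$

Taking $\theta=1$ in (9), and choosing $\epsilon$ small relative to $1/C$ and to the radius of $U$, we obtain the following statement.

**Theorem 1.** *There are $\epsilon>0$ and $C>0$ such that the following holds for all small $\mu$. If $\|w-x(\mu)\|_\mu\le\epsilon$, then $w$ is strictly feasible, $P_{xx}(w;\mu)$ is positive definite, and*

$$\|w+s(w;\mu)-x(\mu)\|_\mu\le C\|w-x(\mu)\|_\mu^2\le\tfrac12\|w-x(\mu)\|_\mu .$$

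This ellipsoid has semiaxes $\epsilon\mu$ and $\epsilon\sqrt\mu$, and it contains the balls of [18] when $\mu$ is small. It plays the role of the Dikin ellipsoid in the theory of Nesterov and Nemirovskii [11]. For nondegenerate problems, Villalobos, Tapia, and Zhang [17] showed that the Euclidean radius of convergence has order $\mu$. We use Theorem 1 only as a tool.

## 5. Superlinear convergence without strict complementarity

When $\bar z\ne0$, the limiting trajectory $\xi_0(\theta)$ is a parabola, and its tangent line misses the solution. Our method first moves a short distance along this tangent and so leaves the trajectory. The Newton direction at the new point leads back toward the trajectory, and therefore records its curvature. A small change in the barrier parameter adds any desired tangential component. A long step along the resulting direction then reaches the neighborhood of $x(\mu_{k+1})$.

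**Algorithm D**

Given $x_0$, $\mu_0$, $\sigma\in(1,3/2)$, $\rho_1\in(0,1)$, and an integer $J$ with $2^J>4\sigma/(3-2\sigma)$;

**for** $k=0,1,2,\dots$

1. Choose $\mu_{k+1}\in[\mu_k^\sigma,\ \rho_1\mu_k]$;
2. Set $t\leftarrow\sqrt{\mu_k}$, $\ \rho\leftarrow\mu_{k+1}/\mu_k$, $\ \kappa\leftarrow(1+\sqrt\rho)/[4(1-\sqrt\rho)]$;
3. Set $w_1\leftarrow x_k+t^{-1}\,s\big(x_k;\,(1-t^2)\mu_k\big)$;
4. Set $w_2\leftarrow w_1+4(1-\sqrt\rho)^2\,t^{-2}\,s\big(w_1;\,(1-t-\kappa t^2)\mu_k\big)$;
5. Starting from $w_2$, take $J$ unit Newton steps for $P(\cdot;\mu_{k+1})$, and call the result $x_{k+1}$;

**end (for)**

Every move has the form (3), and for small $\mu_0$ the barrier parameters used form a nonincreasing sequence. The algorithm needs no knowledge of $\mathcal B$, $\mathcal W$, or the multipliers.

**Theorem 2.** *Suppose that (A1) and (A2) hold, that $\mu_0$ is sufficiently small, and that $\|x_0-x(\mu_0)\|_{\mu_0}\le\mu_0^2$. Then Algorithm D is well defined, all points it generates are strictly feasible, all Hessians it uses are positive definite, and*

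$$\|x_k-x(\mu_k)\|_{\mu_k}\le\mu_k^2,\qquad k=0,1,2,\dots. \tag{11}$$

*If $\mu_{k+1}=\mu_k^\sigma$ for all $k$, then $x_k\to x^*$ and*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^\sigma).$$

*Each outer iteration takes $J+2$ Newton steps. Five steps suffice when $\sigma<6/5$.*

By Theorem 1, the initial condition is reached by unit steps from any point with $\|x-x(\mu_0)\|_{\mu_0}\le\epsilon$.

*Proof.* Assume (11) for some $k$, and write $\mu=\mu_k=t^2$ and $\mu_+=\mu_{k+1}$. Let $\xi^0,\xi^1,\xi^2$ be the images of $x_k,w_1,w_2$ under $x\mapsto T_\mu^{-1}(x-x^*)$. Put $\hat\xi=\xi_\mu(1)$ and $v=\xi_\mu'(1)$, so that $\xi^0=\hat\xi+O(t^4)$. Since $\rho\le\rho_1$, the number $\kappa$ is bounded.

*The first step.* By (8) with $h=t^2$,

$$\xi_\mu(1-t^2)-\xi^0=-t^2v+O(t^4).$$

By (9), the direction $n_\mu(\xi^0,1-t^2)$ has the same expansion. The step length is $1/t$, so (5) gives

$$\xi^1=\hat\xi-tv+O(t^3). \tag{12}$$

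In particular, $\xi^1\in U$.

*The second step.* Let $h=t+\kappa t^2$. From (8), (12), and (7),

$$\xi_\mu(1-h)-\xi^1=-\kappa t^2v-\tfrac18t^2\bar z+O(t^3)
=-t^2\Big[\kappa\bar y+\big(\tfrac\kappa2+\tfrac18\big)\bar z\Big]+O(t^3).$$

This vector is $O(t^2)$, so by (9) it differs from $n_\mu(\xi^1,1-h)$ by $O(t^4)$. The definition of $\kappa$ yields

$$4(1-\sqrt\rho)^2\kappa=1-\rho,\qquad 4(1-\sqrt\rho)^2\big(\tfrac\kappa2+\tfrac18\big)=1-\sqrt\rho .$$

Since $\xi^1=\bar y+\bar z+O(t)$, we conclude that

$$\xi^2=\rho\bar y+\sqrt\rho\,\bar z+O(t)=T_\rho\bar\xi+O(t).$$

*Change of scale.* We have $T_{\mu_+}^{-1}(w_2-x^*)=T_\rho^{-1}\xi^2=\bar\xi+O(t/\rho)$. By (7), $\xi_{\mu_+}(1)=\bar\xi+O(\sqrt{\mu_+})$. Using $\mu\le\mu_+^{1/\sigma}$, we obtain

$$\|w_2-x(\mu_+)\|_{\mu_+}=O(\mu^{3/2}/\mu_+)=O(\mu_+^\beta),\qquad \beta=\frac{3-2\sigma}{2\sigma}>0 .$$

*The unit steps.* For small $\mu_0$, Theorem 1 applies to $w_2$ and to its successors. It gives

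$$\|x_{k+1}-x(\mu_+)\|_{\mu_+}=O\big(\mu_+^{2^J\beta}\big).$$

The constant is independent of $k$, and $2^J\beta>2$. Hence (11) holds for $k+1$ when $\mu_0$ is small enough. Feasibility and definiteness follow from $\xi^0,\xi^1\in U$ and from Theorem 1.

By (11), $\|x_k-x(\mu_k)\|\le\mu_k^{5/2}$, and the rate now follows from (10). Finally, $J=3$ is admissible exactly when $\sigma<6/5$. ∎

## 6. The need for long steps

Step 4 of Algorithm D is unusual in two ways. Its step length is large, and its direction is computed with a parameter close to the old value $\mu_k$. We now show that superlinear convergence can require both features.

For an integer $\ell\ge1$, consider the convex problem in the scalar variables $(y,z)$

$$\min\ y\quad\text{subject to}\quad y-\tfrac12z^2\ge0,\qquad z\ge0\ \ (\text{listed }\ell\text{ times}). \tag{13}$$

Assumptions (A1) and (A2) hold at the solution $x^*=0$. For $\ell=1$, the problem satisfies every hypothesis of [18] except strict complementarity.

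**Theorem 3.** *Suppose that a step (3) for problem (13) joins two strictly feasible points $(y,z)$ and $(y_+,z_+)$, and that $z_+\le z/4$. Then*

$$\alpha>\ell\qquad\text{and}\qquad \nu>\frac{z^2}{\ell+7}.$$

*Proof.* Put $u=y-z^2/2$, $\chi=\ell u/z^2$, and $\zeta=1-z_+/z\in[3/4,1)$. Let $(s_y,s_z)$ be the Newton direction, and let $s_u=s_y-zs_z$. Up to a constant, the quadratic model of $P/\nu$ is

$$\frac{s_u+zs_z}{\nu}-\frac{s_u}{u}-\frac{\ell s_z}{z}+\frac12\Big(\frac{s_u^2}{u^2}+\frac{s_z^2}{u}+\frac{\ell s_z^2}{z^2}\Big).$$

Minimizing it gives $s_u=u(1-u/\nu)$ and $s_z=-z(u/\nu-\chi)/(1+\chi)$. Since $\alpha s_z=-\zeta z$, we have

$$\alpha u/\nu=\alpha\chi+\zeta(1+\chi). \tag{14}$$

The new slack is $u_+=u+\alpha s_u-\alpha^2s_z^2/2$, so

$$0<\frac{u_+}{u}=1-\zeta+\alpha-(\alpha+\zeta)\chi-\frac{\ell\zeta^2}{2\chi}. \tag{15}$$

The arithmetic-geometric mean inequality and $\zeta\ge3/4$ now give

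$$\big(\alpha+\tfrac14\big)^2>2\ell\zeta^2(\alpha+\zeta)\ge\tfrac98\ell\big(\alpha+\tfrac34\big).$$

If $\alpha\le\ell$, the left side is at most $\ell(\alpha+\tfrac12)+\tfrac1{16}$, which is a contradiction. Hence $\alpha>\ell$.

If $\chi\ge1$, the right side of (15) is less than $1-2\zeta<0$, so we must have $\chi<1$. Also, (15) gives $\ell\zeta^2/(2\chi)<\alpha+\tfrac14<5\alpha/4$, that is, $\alpha\chi>2\ell\zeta^2/5$. By (14),

$$\frac{z^2}{\nu}=\ell+\frac{\ell\zeta(1+\chi)}{\alpha\chi}<\ell+\frac5\zeta<\ell+7 .\qquad∎$$

Thus any strictly feasible method (3) with step lengths at most $\ell$ has $\|x-x^*\|\ge4^{-j}z_0$ after $j$ steps, where $z_0$ is the initial value of $z$. This is so however the barrier parameters are chosen. No fixed bound on the step lengths is therefore compatible with Theorem 2.

Theorem 3 also applies to Algorithm NLB of [18]. After a reduction from $\mu_-$ to $\mu\le\rho_1\mu_-$, that algorithm takes steps (3) with $\nu=\mu$ until $\|P_x\|\le\mu$. For problem (13),

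$$P_x=\big(1-\mu/u,\ \ \mu z/u-\ell\mu/z\big),$$

so the stopping test implies $z^2=\ell\mu(1+o(1))$. The inner iteration must therefore bring $z^2$ from about $\ell\mu_-$ to about $\ell\mu$.

While $z^2\ge(\ell+7)\mu$, no step can divide $z$ by 4 or more. The inner iteration thus takes at least $\max\{1,\ \log_{16}(\mu_-/\mu)-O(1)\}$ steps. Summing, we find that $\Omega(\log(\mu_0/\mu_k))$ steps are needed to reach $x_k$, at which point the error is $\Theta(\sqrt{\mu_k})$. Whatever line search is used, the convergence is at best linear.

## 7. Three-step quadratic convergence when the objective is linear

In this section we assume, in addition to (A1) and (A2), that $f$ is linear and $\mathcal W=\emptyset$. Linearity can be arranged as in [18], by minimizing a new variable that bounds $f$ from above. This reformulation preserves (A1), (A2), and strict complementarity.

We now have $\bar z=0$ and $a_i^T\bar y=1/\bar\lambda_i$ for $i\in\mathcal B$. Define

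$$G=\sum_{i\in\mathcal B}\bar\lambda_i^2a_ia_i^T .$$

This matrix is positive definite on $\mathcal R$ and vanishes on $\mathcal N$. We first sharpen (7); compare [20].

**Lemma 3.** *As $\nu\downarrow0$, we have $x(\nu)-x^*=O(\nu)$ and*

$$\Pi(x(\nu)-x^*)=\nu\bar y+O(\nu^2),\qquad \nu/c_i(x(\nu))=\bar\lambda_i+O(\nu),\quad i\in\mathcal B .$$

*Proof.* The first claim is (10). Write $\Pi(x(\nu)-x^*)=\nu(\bar y+w)$, where $w\in\mathcal R$, and $w=O(\sqrt\nu)$ by (7). For $i\in\mathcal B$ we have $c_i(x(\nu))/\nu=1/\bar\lambda_i+a_i^Tw+O(\nu)$, and so

$$\nu/c_i(x(\nu))=\bar\lambda_i-\bar\lambda_i^2a_i^Tw+O(\nu).$$

Substitution into $P_x(x(\nu);\nu)=0$ gives $Gw=O(\nu)$. Hence $w=O(\nu)$. ∎

We measure the distance of a point $x$ from the trajectory at level $\tau$ by

$$\eta=\eta(x,\tau)=\tau+\|\Pi(x-x(\tau))\|/\tau .$$

In the next two lemmas $L$ is a fixed constant, and we assume that

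$$0<\nu\le\tau,\qquad \|x-x^*\|\le L\tau,\qquad \eta\ \text{is sufficiently small}. \tag{16}$$

The constants in the estimates may depend on $L$, but not on $x$, $\tau$, or $\nu$. We write

$$\rho=\nu/\tau,\qquad \tilde x=x(\nu),\qquad \tilde\lambda_i=\nu/c_i(\tilde x),\qquad e=x-\tilde x=O(\tau).$$

For $i\in\mathcal B$, define

$$\delta_i(x,\tau)=\nabla c_i(\tilde x)^T(x-\tilde x)-\frac{\tau-\nu}{\tilde\lambda_i},\qquad q_i(e)=\tfrac12e^T\nabla^2c_i(x^*)e,$$

and put

$$D(x,\tau)=\sum_{i\in\mathcal B}\bar\lambda_i^2\,\delta_i(x,\tau)\,a_i,\qquad Q(e)=\sum_{i\in\mathcal B}\bar\lambda_i^2\,q_i(e)\,a_i .$$

The function $D$ is linear in $(x-\tilde x,\ \tau-\nu)$. By Lemma 3,

$$D(x,\tau)=G(x-x(\tau))+O(\tau^2). \tag{17}$$

**Lemma 4.** *Under (16), the point $x$ is strictly feasible and $P_{xx}(x;\nu)$ is positive definite. The vector $r=x+\rho\,s(x;\nu)-\tilde x$ satisfies*

$$r=O(\tau\eta),\qquad Gr=-(1-\rho)D(x,\tau)+\rho\,Q(e)+O(\tau\eta^2). \tag{18}$$

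*Proof.* Functions without an argument are evaluated at $x$. By Lemma 3, $c_i=\tau(1/\bar\lambda_i+O(\eta))$ for $i\in\mathcal B$, so $x$ is strictly feasible. Put $\lambda_i=\tau/c_i$. Then $\lambda_i=\bar\lambda_i+O(\eta)$ for $i\in\mathcal B$, and $\lambda_i=O(\tau)$ otherwise. Since $f$ is linear, $P_{xx}(x;\nu)=\rho M$, where

$$M=\sum_{i=1}^m\Big[\frac{\lambda_i^2}{\tau}\nabla c_i\nabla c_i^T-\lambda_i\nabla^2c_i\Big].$$

We have $\nabla c_i=a_i+O(\tau)$, so $\tau M=G+O(\eta)$. Relative to $\mathcal R\oplus\mathcal N$, the off-diagonal blocks of $M$ are $O(1)$. The $\mathcal N$-block is the restriction of $\mathcal L_{xx}(x^*,\bar\lambda)$ plus $O(\eta)$. By (A2), the Schur complement on $\mathcal N$ is uniformly positive definite. Hence $M$ is positive definite, and block inversion, as in [18, Sect. 4], gives

$$M^{-1}=O(1),\qquad M^{-1}\Pi=O(\tau). \tag{19}$$

Because $g=\sum_i\tilde\lambda_i\nabla c_i(\tilde x)$, we have

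$$Mr=Me-P_x(x;\nu)=\sum_{i=1}^m\Big[\frac{\lambda_i^2}{\tau}(\nabla c_i^Te)\nabla c_i-\lambda_i\nabla^2c_i\,e+\rho\lambda_i\nabla c_i-\tilde\lambda_i\nabla c_i(\tilde x)\Big].$$

Each inactive index contributes $O(\tau^2)$. For $i\in\mathcal B$ we use

$$\nabla c_i(\tilde x)=\nabla c_i-\nabla^2c_i\,e+O(\tau^2),\qquad \nabla c_i^Te=\frac{\tau}{\lambda_i}-\frac{\nu}{\tilde\lambda_i}+q_i(e)+O(\tau^3).$$

The Hessian terms combine to $(\tilde\lambda_i-\lambda_i)\nabla^2c_i\,e=O(\tau\eta)$. The coefficient of $\nabla c_i$ is

$$\begin{aligned}\omega_i&=(\lambda_i-\tilde\lambda_i)\Big(1-\rho\frac{\lambda_i}{\tilde\lambda_i}\Big)+\frac{\lambda_i^2q_i(e)}{\tau}+O(\tau^2)\\
&=(1-\rho)(\lambda_i-\tilde\lambda_i)+\frac{\bar\lambda_i^2q_i(e)}{\tau}+O(\eta^2).\end{aligned} \tag{20}$$

In particular $\omega_i=O(\eta)$, so that $Mr=\sum_{i\in\mathcal B}\omega_ia_i+O(\tau\eta)$. By (19), $r=O(\tau\eta)$. Since $\tau M=G+O(\eta)$, it follows that

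$$Gr=\tau\sum_{i\in\mathcal B}\omega_ia_i+O(\tau\eta^2). \tag{21}$$

Finally, $c_i-\tau/\tilde\lambda_i$ is $O(\tau\eta)$, and expansion about $\tilde x$ shows that it equals $\delta_i+q_i+O(\tau^3)$. Therefore

$$\tau(\lambda_i-\tilde\lambda_i)=-\lambda_i\tilde\lambda_i\,(c_i-\tau/\tilde\lambda_i)=-\bar\lambda_i^2(\delta_i+q_i)+O(\tau\eta^2).$$

Substituting this into (20) and then into (21) proves (18). ∎

The step length $\rho$ is the one used in [18]. The next lemma shows that a step of about half this length removes the term $D$ from (18). It also creates exactly the error needed to cancel $Q$ at the following step.

**Lemma 5.** *Under (16), let $\theta=1/(2-\rho)$, $\tau'=\theta\tau$, and $\rho'=\nu/\tau'$. Define*

$$x'=x+\theta\rho\,s(x;\nu),\qquad x''=x'+\rho'\,s(x';\nu).$$

*Then $\max(\nu,\tau/2)\le\tau'\le\tau$, and*

$$\|x'-x^*\|=O(\tau'),\qquad \eta(x',\tau')=O(\tau+\eta^2). \tag{22}$$

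*Moreover,*

$$\|x''-\tilde x\|=O(\tau^2+\tau\eta^2),\qquad \|\Pi(x''-\tilde x)\|=O(\tau\eta^2). \tag{23}$$

*Proof.* We have $\theta\in[1/2,1]$ and the identities

$$1-\theta=\theta(1-\rho),\qquad \tau'-\nu=(1-\theta)(\tau-\nu),\qquad \rho'=\rho/\theta,\qquad 1-\rho'=(1-\rho)^2. \tag{24}$$

These give the bounds on $\tau'$. With $r$ as in Lemma 4,

$$e'=x'-\tilde x=(1-\theta)e+\theta r,$$

which proves the first estimate in (22).

Next we use the linearity of $D$, the relation $\nabla c_i(\tilde x)=a_i+O(\nu)$, and then (18) and (24):

$$D(x',\tau')=(1-\theta)D(x,\tau)+\theta Gr+O(\nu\|r\|)=\theta\rho\,Q(e)+O(\tau\eta^2). \tag{25}$$

Since $Q(e)=O(\tau^2)$, the second estimate in (22) follows from (17) and (25).

Thus $(x',\tau')$ satisfies (16) with a larger constant $L$, and $\eta(x',\tau')=O(\eta)$. Apply Lemma 4 to this pair, with the same $\nu$. Its first estimate, together with (22), gives the first bound in (23).

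For the second bound, note that $Q(e')=(1-\theta)^2Q(e)+O(\tau^2\eta)$. By (18) and (25),

$$G(x''-\tilde x)=\big[-(1-\rho')\theta\rho+\rho'(1-\theta)^2\big]Q(e)+O(\tau\eta^2).$$

By (24), the two terms in the bracket are $\mp\theta\rho(1-\rho)^2$, so they cancel. ∎

In the following algorithm, every direction is computed with the new barrier parameter and every step length lies in $(0,1]$.

**Algorithm H**

Given $x_0$, $\mu_0$, and $j\in\{1,2\}$;

**for** $k=0,1,2,\dots$

1. Choose $\mu_{k+1}\in(0,\mu_k]$, and set $x\leftarrow x_k$, $\tau\leftarrow\mu_k$;
2. **repeat** $j$ times: set $\rho\leftarrow\mu_{k+1}/\tau$, $\ \ x\leftarrow x+\dfrac{\rho}{2-\rho}\,s(x;\mu_{k+1})$, $\ \ \tau\leftarrow\dfrac{\tau}{2-\rho}$;
3. Set $x_{k+1}\leftarrow x+(\mu_{k+1}/\tau)\,s(x;\mu_{k+1})$;

**end (for)**

The iterates will be shown to satisfy

$$\|x_k-x(\mu_k)\|\le\mu_k,\qquad \|\Pi(x_k-x(\mu_k))\|\le\mu_k^{1+1/j}. \tag{26}$$

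Both bounds follow from $\|x_k-x(\mu_k)\|_{\mu_k}\le\mu_k$, so Theorem 1 supplies a starting point.

**Theorem 4.** *Suppose that (A1), (A2), and strict complementarity hold and that $f$ is linear. Let $p=3/2$ if $j=1$, and $p=2$ if $j=2$. Assume that (26) holds for $k=0$.*

*(i) There is a constant $K_0$, depending only on the problem, with the following property. Let $K\ge K_0$, let $\mu_0$ be sufficiently small, and let $\mu_{k+1}=K\mu_k^p$. Then Algorithm H is well defined, all points it generates are strictly feasible, (26) holds for all $k$, $x_k\to x^*$, and*

$$\|x_{k+1}-x^*\|=O(\|x_k-x^*\|^p).$$

*Thus two Newton steps give order $3/2$, and three give order $2$.*

*(ii) Let $\sigma\in(1,3)$, $j=1$, and $\mu_{k+1}=\mu_k^\sigma$. Append to each outer iteration a sufficiently large fixed number of unit Newton steps for $P(\cdot;\mu_{k+1})$, this number depending only on $\sigma$. Then, for $\mu_0$ sufficiently small, the conclusions of (i) hold with $\sigma$ in place of $p$.*

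*Proof.* Suppose that (26) holds at iteration $k$, and let $\nu=\mu_{k+1}$. By Lemma 3, the pair $(x_k,\mu_k)$ satisfies (16) with a constant $L$ that depends only on the problem. Moreover, $\eta(x_k,\mu_k)\le2\mu_k^{1/j}$.

If $j=2$, then (22) shows that the first step produces a pair satisfying (16), with a larger $L$ and with $\eta=O(\mu_k)$. For either value of $j$, therefore, the last two steps are those of Lemma 5, started from a pair with $\tau\le\mu_k$ and $\eta=O(\mu_k)$. By (23),

$$\|x_{k+1}-x(\nu)\|\le C_1\mu_k^2,\qquad \|\Pi(x_{k+1}-x(\nu))\|\le C_1\mu_k^3, \tag{27}$$

where $C_1$ is independent of $k$ and of $\nu\in(0,\mu_k]$.

(i) Put $K_0=\max(1,C_1)$, and take $\mu_0$ so small that also $K\mu_0^{p-1}\le1/2$. Since $p\le2$ and $p(1+1/j)=3$, we have

$$\nu\ge C_1\mu_k^2,\qquad \nu^{1+1/j}\ge C_1\mu_k^3 .$$

Hence (27) implies (26) at iteration $k+1$. Lemma 4 gives strict feasibility and nonsingularity at every point. By (26) and Lemma 3, $\|x_k-x^*\|=O(\mu_k)$ and $\Pi(x_k-x^*)=\mu_k\bar y+o(\mu_k)$. Since $\bar y\ne0$, we have $\|x_k-x^*\|=\Theta(\mu_k)$, and the rate follows.

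(ii) Before the unit steps are taken, (27) gives

$$\|x_{k+1}-x(\nu)\|_\nu=O\big(\nu^{3/\sigma-1}+\nu^{2/\sigma-1/2}\big)=O(\nu^\beta),$$

where $\beta>0$ is the smaller of the two exponents. Choose $J$ with $2^J\beta>1$. By Theorem 1, $J$ unit steps reduce this distance below $\nu$ when $\mu_0$ is small, which restores (26). The rate follows as in (i). ∎

## 8. Discussion

The table lists the orders of convergence discussed above. All rows assume a second-order condition, and ours assume (A1) and (A2).

| Method | Independent gradients needed | Strict complementarity needed | Steps | Order | Order per step |
|---|---|---|---|---|---|
| [1]; [18] (linear $f$) | yes | yes | 2 | $<4/3$ | $<1.155$ |
| [3] | yes | yes | 3 | $<8/5$ | $<1.170$ |
| Algorithm H, $j=1$ (linear $f$) | no | yes | 2 | $3/2$ | $1.225$ |
| Algorithm H, $j=2$ (linear $f$) | no | yes | 3 | $2$ | $1.260$ |
| Algorithm D (any $f$) | no | no | 5 | $<6/5$ | $<1.038$ |

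The results are local and assume exact arithmetic. Our step lengths come from formulas, as in the variant of Algorithm NLB for which [18] establishes an order. We have not analyzed a line search that would find them. The long step of Algorithm D magnifies errors in its direction by a factor of about $4/\mu_k$, so its behavior in finite precision needs separate study.

Assumption (A2) is used only to obtain definiteness in Lemmas 1 and 4. For nonconvex problems without strict complementarity, it is stronger than the ordinary second-order sufficient condition. We do not know whether Theorem 2 has an analogue under that weaker condition, or whether the exponents in Theorems 2 and 4 are the best possible for steps of the form (3).
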